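\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kv}{\mathbf{K}_{\boldsymbol{V}}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Reliability Distribution Formula for Truncated Max-log-map (MLM) Detectors on Binary ISI Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The truncated max-log-map (MLM) detector computes symbol reliabilities from a finite window of channel outputs. Lim and Kav\v{c}i\'c found an exact formula for the joint distribution of its soft outputs at any $n$ time instants. Their setting is a binary intersymbol interference channel whose noise is zero-mean Gaussian, arbitrarily correlated, and independent of the input. We give a short, self-contained proof of that formula. The original proof recovers an auxiliary Gaussian vector from the noise and conditions on it, and needs a second argument when the recovery is impossible. We build the noise from the auxiliary vector, using one orthogonal projection. No conditional Gaussian formula is used, and all ranks are treated at once.

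The proof also shows that a normalization imposed in the original theorem is unnecessary. As a result, for a fixed channel, window length, noise covariance and set of time instants, one eigenvalue decomposition serves every Monte-Carlo trial.
\end{abstract}

\section{Introduction}

A detector for an intersymbol interference (ISI) channel is often required to say how reliable each of its decisions is. The Bahl-Cocke-Jelinek-Raviv algorithm~\cite{BCJR} computes exact posterior probabilities. The \emph{max-log-map} (MLM) detector~\cite{Foss} approximates them by keeping only the best sequence for each value of the symbol. Its soft output is therefore a difference of two maxima of correlated Gaussian variables. Early analyses gave marginal error probabilities for convolutional codes of small memory, or approximate reliability distributions; see the references in~\cite[Sec.~I]{LK}. Lim and Kav\v{c}i\'c~\cite[Thm.~1]{LK} obtained the exact \emph{joint} distribution for the \emph{$m$-truncated} detector, with binary inputs and zero-mean Gaussian noise that is independent of the input. We know of no proof of their theorem other than their own.

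Their formula is an average over an auxiliary standard Gaussian vector $\rv U$. To derive it, they express $\rv U$ as a linear function of the noise and then compute a conditional mean and covariance. This requires a certain matrix to be nonsingular, and a second argument covers the singular case.

In this paper we prove the same theorem by going in the opposite direction. Only the \emph{law} of the noise matters, so we may start from $\rv U$ and manufacture a noise vector with that law. The independence behind the formula then holds by construction, and nothing has to be recovered from the noise. The whole proof consists of Proposition~\ref{pro:key} and the expansion of one square in Section~\ref{sec:proof}.

The device of splitting a Gaussian vector by an orthogonal projection is classical. The closest form we know is that of Majumdar and Majumdar~\cite[Thm.~3]{MM}, who use the same projection to derive conditional laws for singular covariances; see also~\cite[Prop.~3.13]{Eaton}. Building a Gaussian vector around prescribed linear measurements is also the idea of Matheron's rule, see~\cite{Wilson}. None of these results is invoked below. The formula itself, and the expansion of the detector's metric, are due to~\cite{LK}. Our contribution is the shorter route between the two, and the simplifications that follow from it.

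\textbf{Notation}: Vectors and matrices are bold, so $A_t$ is a symbol while $\rv A_t$ is a vector. We write $|\cdot|$ for the Euclidean norm, $\mat 1$ for an all-ones vector, and $\Q^{-T}$ for $(\Q^{-1})^T$. For diagonal $\Lam$, the matrix $\Lam^\dagger$ has the nonzero entries of $\Lam$ inverted and the zero entries left alone. Inequalities between vectors hold componentwise. The zero-mean Gaussian law with covariance $\K$, possibly singular, is $\Nor(\K)$, and its distribution function is $\Phi_{\K}$. The only fact about Gaussian vectors needed in the proof is that $\mat L\rv\xi\sim\Nor(\mat L\mat L^T)$ whenever $\rv\xi\sim\Nor(\mat I)$.

\section{The MLM Algorithm}\label{sec:model}

We use the model of~\cite{LK}. Symbols $A_t\in\{-1,1\}$, with any joint distribution, produce the outputs
\[
Z_t=\sum_{i=0}^{\ell}h_iA_{t-i}-W_t .
\]
The noise samples $W_t$ are zero-mean and jointly Gaussian, and the noise process is independent of the input process (this is implicit in~\cite{LK}). The noise may be correlated, non-stationary or degenerate.

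Fix a truncation length $m\ge1$. At time $t$ the detector sees $\rv Z_t=[Z_{t-m},\dots,Z_{t+m+\ell}]^T$. Let $\rv W_t$ hold the noise samples with the same indices, and let $\rv A_t=[A_{t-m-\ell},\dots,A_{t+m+\ell}]^T$. Put $h_i=0$ for $i\notin\{0,\dots,\ell\}$, and consider the convolution matrix with entries $h_{k-j}$, where $-m\le k\le m+\ell$ indexes rows and $|j|\le m+\ell$ indexes columns. Call its $j$-th column $\mat h_j$. Write this matrix as $\mat H+\mat T$, where $\mat H$ keeps the columns with $|j|\le m$ and $\mat T$ keeps the others, the remaining columns of each being zero. Then
\begin{equation}\label{eq:chan}
\rv Z_t=(\mat H+\mat T)\rv A_t-\rv W_t .
\end{equation}

The detector searches the set $\mathcal M$ of \emph{candidates} $\mat a=(a_j)_{|j|\le m+\ell}$, which have $a_j=\pm1$ for $|j|\le m$ and $a_j=1$ otherwise. It uses the metric
\[
d_t(\mat a)=|\rv Z_t-\mat T\mat 1-\mat H\mat a|^2 .
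\]
The \emph{decision} $B_t$ is the central entry $a_0$ of a minimizing candidate. The \emph{reliability} is
\[
R_t=\frac1{2\sigma^2}\Big(\min_{\mat a\in\mathcal M,\,a_0\ne B_t}d_t(\mat a)-\min_{\mat a\in\mathcal M}d_t(\mat a)\Big),
\]
where $\sigma^2=\sup_t\E\{W_t^2\}$ is taken to be positive and finite whenever $R_t$ is discussed. The analysis is carried out in terms of
\begin{equation}\label{eq:XY}
\begin{aligned}
X_t&=\max_{\mat a\in\mathcal M,\,a_0\ne A_t}\tfrac14\,[d_t(\rv A_t)-d_t(\mat a)],\\
Y_t&=\max_{\mat a\in\mathcal M,\,a_0=A_t}\tfrac14\,[d_t(\rv A_t)-d_t(\mat a)].
\end{aligned}
\end{equation}
The number $4(X_t-Y_t)$ is the least metric with $a_0=A_t$ minus the least metric with $a_0\neq A_t$. Hence, as noted in~\cite[Prop.~1]{LK},
\begin{equation}\label{eq:rel}
R_t=\frac2{\sigma^2}\,|X_t-Y_t| .
\end{equation}
The decision is wrong if $X_t>Y_t$ and correct if $X_t<Y_t$. Following~\cite{LK}, we count a tie as an error.

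\section{Key Observation and Main Result}

The first subsection constructs the noise. The second states the theorem and its consequences for reliabilities and errors. The third concerns Monte-Carlo evaluation.

\subsection{Key observation}

Let $\K$ be a positive semidefinite $p\times p$ matrix, and let $\Gam$ and $\mat D$ be any matrices of sizes $p\times q$ and $n\times p$.

\begin{defn}\label{def:adm}
A pair $(\Q,\Lam)$ of $q\times q$ matrices is \emph{admissible} if $\Q$ is invertible, $\Lam$ is diagonal, and
\begin{equation}\label{eq:adm}
\Q\Lam^2\Q^T=\Gam^T\K\Gam .
\end{equation}
For such a pair, put
\begin{equation}\label{eq:FK}
\mat F=\mat D\K\Gam\Q^{-T}\Lam^\dagger,\qquad
\Kv=\mat D\K\mat D^T-\mat F\mat F^T .
\end{equation}
\end{defn}

An eigenvalue decomposition of $\Gam^T\K\Gam$ always supplies an admissible pair.

\begin{pro}[Key Observation]\label{pro:key}
For every admissible pair, $\Kv$ is positive semidefinite, and there exist $\rv W\sim\Nor(\K)$, $\rv U\sim\Nor(\mat I_q)$ and $\rv N\sim\Nor(\Kv)$, with $\rv U$ and $\rv N$ independent, such that
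\begin{equation}\label{eq:key}
\Gam^T\rv W=\Q\Lam\rv U,\qquad \mat D\rv W=\mat F\rv U+\rv N .
\end{equation}
\end{pro}

\begin{proof}
Let $\K^{1/2}$ be the symmetric square root of $\K$, and put $\mat J=\K^{1/2}\Gam\Q^{-T}$. By (\ref{eq:adm}) we have $\mat J^T\mat J=\Lam^2$, so the columns of $\mat J$ are orthogonal, with lengths $|\Lambda_{jj}|$. The matrix $\mat P=\mat J\Lam^\dagger$ rescales the nonzero columns to unit length. Hence $\Proj=\mat I-\mat P\mat P^T$ is the orthogonal projection onto the orthogonal complement of the columns of $\mat J$, and
\[
\mat J^T\Proj=\mat 0,\qquad \mat J^T\mat P=\Lam,\qquad \mat F=\mat D\K^{1/2}\mat P .
\]
Take independent $\rv U\sim\Nor(\mat I_q)$ and $\rv U'\sim\Nor(\mat I_p)$, and define
\[
\rv W=\K^{1/2}(\mat P\rv U+\Proj\rv U'),\qquad
\rv N=\mat D\K^{1/2}\Proj\rv U' .
\]
Since $\mat P\mat P^T+\Proj=\mat I$, the covariance of $\rv W$ is $\K$. Since $\Gam^T\K^{1/2}=\Q\mat J^T$, we get $\Gam^T\rv W=\Q\Lam\rv U$. The identity $\mat D\rv W=\mat F\rv U+\rv N$ is immediate. Finally, $\rv N$ is a linear function of $\rv U'$ alone, with covariance $\mat D\K^{1/2}(\mat I-\mat P\mat P^T)\K^{1/2}\mat D^T=\Kv$.
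\end{proof}

\subsection{The joint distribution: Main result}

Choose any time instants $t_1,\dots,t_n$. Let $\rv A$, $\rv W$, $\rv X$, $\rv Y$ and $\rv R$ be obtained by stacking $\rv A_{t_i}$, $\rv W_{t_i}$, $X_{t_i}$, $Y_{t_i}$ and $R_{t_i}$, respectively. Let $\mat G_t$ be the matrix with the $2m$ columns $A_{t+j}\mat h_j$, $0<|j|\le m$, in increasing order of $j$. From now on Definition~\ref{def:adm} is used with $q=2mn$ and
\begin{align*}
\K&=\E\{\rv W\rv W^T\},\\
\Gam&=\diag(\mat G_{t_1},\dots,\mat G_{t_n}),\\
\mat D&=\diag(A_{t_1},\dots,A_{t_n})\otimes\mat h_0^T ,
\end{align*}
where $\Gam$ is block diagonal. For $\mat s\in\{0,1\}^{2m}$, and with $\mat b_t=\mat T(\mat 1-\rv A_t)$, put
\begin{align*}
\mu_t(\mat s)&=\mat b_t^T\mat G_t\mat s-|\mat G_t\mat s|^2,\\
\nu_t(\mat s)&=\mu_t(\mat s)-2A_t\,\mat h_0^T\mat G_t\mat s,\\
\theta_t&=A_t\,\mat h_0^T\mat b_t-|\mat h_0|^2 .
\end{align*}
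None of these quantities depends on the noise realization.

\begin{thm}\label{thm:main}
Assume the model of Section~\ref{sec:model}. For each value of $\rv A$ choose any admissible pair $(\Q,\Lam)$, and let $\Q_i$ be the $i$-th block of $2m$ rows of $\Q$. Let $\rv U\sim\Nor(\mat I_{2mn})$ be independent of $\rv A$. Define $\rv\delta,\rv\eta\in\mathbb R^n$ by
\begin{align*}
\delta_i&=\max_{\mat s\in\{0,1\}^{2m}}\{\mat s^T\Q_i\Lam\rv U+\mu_{t_i}(\mat s)\}\\
&\qquad-\max_{\mat s\in\{0,1\}^{2m}}\{\mat s^T\Q_i\Lam\rv U+\nu_{t_i}(\mat s)\},\\
\eta_i&=\theta_{t_i}+(\mat F\rv U)_i .
\end{align*}
Then, for each value of $\rv A$, the vector $\rv X-\rv Y$ has the law of $\rv N+\rv\eta-\rv\delta$, where $\rv N\sim\Nor(\Kv)$ is independent of $\rv U$. In particular, for all $\mat r\in\mathbb R^n$,
\begin{equation}\label{eq:main}
\Pr\{\rv X-\rv Y\le\mat r\}=\E\big\{\Phi_{\Kv}(\mat r+\rv\delta-\rv\eta)\big\},
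\end{equation}
the expectation being over $\rv A$ and $\rv U$.
\end{thm}

The proof is in Section~\ref{sec:proof}.

\begin{rem}\label{rem:same}
Theorem~\ref{thm:main} contains \cite[Thm.~1]{LK}. Let $\mat S$ have as its columns all vectors of $\{0,1\}^{2m}$. In \cite[Def.~2]{LK} the pair $(\Q,\Lam)$ must satisfy both (\ref{eq:adm}) and the normalization
\begin{equation}\label{eq:norm}
\Q^T(\mat I_n\otimes\mat S\mat S^T)\Q=\mat I .
\end{equation}
This makes $\Q$ invertible, with $\Q^{-T}=(\mat I_n\otimes\mat S\mat S^T)\Q$. So every such pair is admissible, and our $\mat F$ is then the matrix in \cite[(28)]{LK}. Our $\rv\delta$, $\rv\eta$, $\Kv$ and formula (\ref{eq:main}) become \cite[(32)--(35)]{LK}.\footnote{In the printed form of \cite[(33)]{LK} the factor $\mat T$ stands outside the transpose, and the dimensions do not match. We use the intended expression, which appears in \cite[Sec.~IV-A]{LK}.}
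\end{rem}

\begin{cor}\label{cor:rel}
In the setting of Theorem~\ref{thm:main}, with ties counted as errors, the probability that all $n$ decisions are wrong is
\[
\Pr\{\rv X\ge\rv Y\}=\E\{\Phi_{\Kv}(\rv\eta-\rv\delta)\}.
\]
If $0<\sigma^2<\infty$, then $\Pr\{\rv R\le\mat r\}$ is the expectation of the $\Nor(\Kv)$-measure of the box
\[
\{\mat v\in\mathbb R^n:\ |v_i+\eta_i-\delta_i|\le\sigma^2r_i/2\ \text{ for all } i\}.
\]
\end{cor}

\begin{proof}
The event $\rv N+\rv\eta-\rv\delta\ge\mat 0$ is the event $-\rv N\le\rv\eta-\rv\delta$, and $-\rv N\sim\Nor(\Kv)$. The second claim follows from (\ref{eq:rel}).
\end{proof}

The corresponding statements \cite[Cors.~1 and~2]{LK} are alternating sums of $2^n$ terms.

\subsection{On computing the expressions}

The Monte-Carlo procedure of~\cite{LK} performs a $2mn\times2mn$ eigenvalue decomposition for every sampled input. Once (\ref{eq:norm}) is dropped, a single decomposition is enough. Fix the channel, $m$, $\K$ and the time instants. Let a bar mark quantities computed for the all-ones input. Let $\Sig_0=\diag(A_{t_1},\dots,A_{t_n})$, and let $\Sig$ be the diagonal matrix of the signs $A_{t_i+j}$, $0<|j|\le m$, ordered like the columns of $\Gam$.

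\begin{cor}\label{cor:one}
If $(\bar\Q,\bar\Lam)$ is admissible for the all-ones input, then $(\Sig\bar\Q,\bar\Lam)$ is admissible for the input $\rv A$. For this pair,
\[
\mat F=\Sig_0\bar{\mat F},\qquad \Kv=\Sig_0\bar{\K}_{\rv V}\Sig_0 .
\]
\end{cor}

\begin{proof}
Substitute $\Gam=\bar\Gam\Sig$, $\mat D=\Sig_0\bar{\mat D}$ and $(\Sig\bar\Q)^{-T}=\Sig\bar\Q^{-T}$ into (\ref{eq:adm}) and (\ref{eq:FK}), and use $\Sig^2=\mat I$.
\end{proof}

Each trial therefore obtains its matrices by sign changes alone. The two maxima in $\delta_i$ can still be found by the dynamic program of \cite[Sec.~III-C]{LK}.

\section{Proof of Theorem~\ref{thm:main} and Some Comments}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a value of $\rv A$. As the noise is independent of the input, we still have $\rv W\sim\Nor(\K)$.

Let $t$ be one of the $t_i$. Describe a candidate $\mat a$ by the positions where it disagrees with the input. Put $c=1$ if $a_0\ne A_t$, and $c=0$ otherwise. For $0<|j|\le m$, put $s_j=1$ if $a_j\ne A_{t+j}$, and $s_j=0$ otherwise. This identifies $\mathcal M$ with the set of all pairs $(c,\mat s)\in\{0,1\}\times\{0,1\}^{2m}$. Since $(A_{t+j}-a_j)/2$ equals $A_{t+j}$ at a disagreement and $0$ elsewhere,
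\[
\mat x:=\tfrac12\mat H(\rv A_t-\mat a)=\mat G_t\mat s+cA_t\mat h_0 .
\]
With $\mat y=\rv W_t+\mat b_t$, equation (\ref{eq:chan}) gives $d_t(\mat a)=|2\mat x-\mat y|^2$ and $d_t(\rv A_t)=|\mat y|^2$. Therefore
\begin{multline}\label{eq:expand}
\tfrac14[d_t(\rv A_t)-d_t(\mat a)]=\mat y^T\mat x-|\mat x|^2\\
=\mat s^T\mat G_t^T\rv W_t+
\begin{cases}
\mu_t(\mat s),&c=0,\\
\nu_t(\mat s)+\theta_t+A_t\mat h_0^T\rv W_t,&c=1.
\end{cases}
\end{multline}
By (\ref{eq:XY}), maximizing over $\mat s$ gives $Y_t$ when $c=0$ and $X_t$ when $c=1$.

Thus $\rv X-\rv Y$ is a fixed function of $\rv W$, and to find its law we may take for $\rv W$ the vector built in Proposition~\ref{pro:key}. Read block by block, (\ref{eq:key}) says that
\[
\mat G_{t_i}^T\rv W_{t_i}=\Q_i\Lam\rv U,\qquad
A_{t_i}\mat h_0^T\rv W_{t_i}=(\mat F\rv U)_i+N_i .
\]
Substituting into (\ref{eq:expand}) and maximizing yields
\[
\rv X-\rv Y=\rv N+\rv\eta-\rv\delta .
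\]
This is at most $\mat r$ exactly when $\rv N\le\mat r+\rv\delta-\rv\eta$. The right side depends only on $\rv U$, which is independent of $\rv N$. Averaging over $\rv N$, then over $\rv U$ and $\rv A$, gives (\ref{eq:main}).
\end{proof}

\subsection{Further comments}

The proof in \cite[Sec.~IV-A]{LK} begins with the expansion (\ref{eq:expand}), which is Proposition~2 there. Four more steps follow:
\begin{itemize}
\item a lemma matching the law of the noise terms in the maxima with that of a linear function of $\rv U$;
\item the recovery of $\rv U$ from $\rv W$, using (\ref{eq:norm}) and assuming that $\Lam$ is nonsingular;
\item the computation of the conditional mean and covariance of $\mat D\rv W$ given $\rv U$;
\item for singular $\Lam$, a repetition with truncated versions of $\rv U$, $\Q$ and $\Lam$, and a check that $\rv\delta$, $\rv\eta$, $\mat F$ and $\Kv$ are unaffected.
\end{itemize}
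Proposition~\ref{pro:key} replaces all four. A zero on the diagonal of $\Lam$ merely gives a zero column of $\mat P$, so it needs no separate treatment. Such zeros are common: if $t_i+j=t_k+j'$ with $i\ne k$ and $0<|j|,|j'|\le m$, then two entries of $\Gam^T\rv W$ coincide, and $\Lam$ is singular. The simultaneous diagonalization in the appendix of~\cite{LK} is also no longer needed.

\begin{rem}
Identity (\ref{eq:expand}) holds for each candidate separately, so the proof covers modulation codes without change. Suppose that at time $t_i$ the detector searches only a subset of $\mathcal M$ in which both values of $a_0$ occur. Then Theorem~\ref{thm:main} holds with the first maximum in $\delta_i$ restricted to those $\mat s$ for which $(0,\mat s)$ describes an allowed candidate, and the second to those for which $(1,\mat s)$ does. This is the extension in \cite[Procedure~3]{LK}.
\end{rem}

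\section{A Worked Example}

We illustrate the singular case. Take $\ell=1$, $h_0=h_1=1$, $m=1$, $t_1=0$, $t_2=2$, and independent noise samples of unit variance. Write $C_\tau=W_\tau+W_{\tau+1}$. For the all-ones input,
\[
\bar\Gam^T\rv W=[C_{-1},C_1,C_1,C_3]^T,\qquad \bar{\mat D}\rv W=[C_0,C_2]^T .
\]
The variables $C_{-1},C_1,C_3$ are independent with variance $2$, so an admissible pair is
\[
\bar\Q=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&1&0&1\\0&0&1&0\end{bmatrix},\qquad
\bar\Lam=\sqrt2\,\diag(1,1,1,0).
\]
Then (\ref{eq:FK}) gives
\[
\bar{\mat F}=\frac1{\sqrt2}\begin{bmatrix}1&1&0&0\\0&1&1&0\end{bmatrix},\qquad
\bar{\K}_{\rv V}=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix}.
\]
As a check, $\bar\K_{\rv V}$ is the covariance of $C_0-(C_{-1}+C_1)/2$ and $C_2-(C_1+C_3)/2$, both of which are uncorrelated with $C_{-1},C_1,C_3$. By Corollary~\ref{cor:one}, for a general input the off-diagonal entries of $\Kv$ become $-A_0A_2/2$.

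\section{Conclusion}

For binary ISI channels with zero-mean Gaussian noise independent of the input, the Lim--Kav\v{c}i\'c formula follows from one expansion of a square and one orthogonal projection. The argument makes no assumption on rank, and it works for any factorization (\ref{eq:adm}) with $\Q$ invertible and $\Lam$ diagonal. This freedom takes the eigenvalue decomposition out of the Monte-Carlo loop.

\appendix[Existence of a pair satisfying (\ref{eq:norm})]

Nothing above depends on this appendix. It confirms that the special case in Remark~\ref{rem:same} is not vacuous, by the construction of \cite[Lemma~3]{LK}. The unit vectors are among the columns of $\mat S$, so $\mat M=\mat I_n\otimes\mat S\mat S^T$ is positive definite. Write $\mat M^{1/2}\Gam^T\K\Gam\mat M^{1/2}=\mat O\Lam^2\mat O^T$, with $\mat O$ orthogonal and $\Lam$ diagonal and nonnegative. Then $\Q=\mat M^{-1/2}\mat O$ satisfies both (\ref{eq:adm}) and (\ref{eq:norm}).

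\end{document}
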